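\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\KL}[2]{\mathrm{D_{KL}}(#1\,\|\,#2)}
\newcommand{\EM}{\mathbb{E}_{\bm{M}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Topt}{\mathcal{T}^{\mathrm{opt}}}
\newcommand{\SB}{\mathtt{SB}_{\eta}}

\title{Optimal Multimarginal Schr\"odinger Bridge:\\
The Minimum Spanning Tree from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a multimarginal Schr\"odinger bridge depends on a
connected graph whose vertices are the prescribed marginals. Bondar
and Halder found that the cheapest graph is a minimum spanning tree,
for edge weights computed from bimarginal bridges. We give a short,
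self-contained proof of their theorem. Each edge weight is the
expectation of one fixed function under \emph{every} coupling, so the
weights add by linearity of expectation. The resulting identity gives
the optimal graphs, the optimal coupling and the optimal value
together. It needs no splitting of the optimization problem, no
conditional entropy and no dual variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent\textbf{Multimarginal Schr\"odinger bridge (MSB).}
An MSB joins several given distributions into one joint law by trading
a transport cost against entropy. Fix $\eta>0$ and probability vectors
$\bm\mu_1,\dots,\bm\mu_s$, $s\ge2$, with finite supports
$\cX_1,\dots,\cX_s$. No coupling charges a point of zero mass, so we
omit such points and have $\bm\mu_\sigma>0$ on $\cX_\sigma$. Let $\Pi$
be the set of probability distributions $\bm M$ on
$\cX_1\times\dots\times\cX_s$ with these marginals, and write $\EM$
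for expectation under $\bm M$.

Each unordered pair $e=\{\sigma,\tau\}$ of distinct indices carries a
finite ground cost $C_e(x_\sigma,x_\tau)\ge0$ and a kernel
$K_e:=\exp(-C_e/\eta)$. We regard all vectors, matrices and tensors as
functions of $(x_1,\dots,x_s)$, so products, quotients and logarithms
are pointwise. A graph $\cG$ on $\{1,\dots,s\}$ is identified with its
edge set, and
\[
\bm C_{\cG}:=\sum_{e\in\cG}C_e,\qquad
\bm K_{\cG}:=\prod_{e\in\cG}K_e .
\]
The MSB for $\cG$ minimizes, over $\bm M\in\Pi$,
\begin{equation}\label{eq:objective}
\langle\bm C_{\cG}+\eta\log\bm M,\bm M\rangle
=\eta\,\KL{\bm M}{\bm K_{\cG}}.
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product,
$\KL{A}{B}:=\langle A,\log(A/B)\rangle$, and $0\log0=0$. The entropy
of $\bm\mu$ is $H(\bm\mu):=-\langle\bm\mu,\log\bm\mu\rangle$.

For one pair $e=\{\sigma,\tau\}$, the bimarginal Schr\"odinger bridge
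(SB) has value
\begin{equation}\label{eq:SB}
\SB(\bm\mu_\sigma,\bm\mu_\tau):=\min_{N}\ \KL{N}{K_e},
\end{equation}
where $N$ ranges over the couplings of $\bm\mu_\sigma$ and
$\bm\mu_\tau$. A minimizer exists by compactness; we fix one and call
it $P_e$.

\smallskip
\noindent\textbf{Related works.}
On a fixed tree, the reduction of an MSB to bimarginal problems is
known in several forms. Haasler et al.\ \cite[Prop.~3.4]{haasler} cut
the tree at a vertex with prescribed marginal. For paths, Benamou et
al.\ \cite[Sec.~3]{benamou} use disintegration and induction to prove
an entropy inequality that is tight exactly for Markov laws. Noble et
al.\ \cite[Lemma~23]{noble} expand the relative entropy of a
tree-factorized law over its edges. Georgakis and Panaretos
\cite[Sec.~5]{georgakis}, working in Hilbert space, show that gluing
optimal edge couplings along a tree is optimal when the reference is
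Markov with the prescribed marginals. For stars, Nenna and Pass
\cite[Prop.~1, Cor.~2]{nenna} reduce to bimarginal problems and check
that their dual potentials satisfy the multimarginal first-order
conditions. This last argument is the closest in spirit to ours.

\smallskip
\noindent\textbf{Optimal graph structure.}
Bondar and Halder \cite{bondar} let the graph vary as well, and posed
the problem
\begin{equation}\label{eq:problem}
\min_{\cG\ \mathrm{connected}}\ \min_{\bm M\in\Pi}\
\eta\,\KL{\bm M}{\bm K_{\cG}}.
\end{equation}
Their main result \cite[Thm.~1]{bondar} is that \eqref{eq:problem} is
solved by a minimum spanning tree (MST) of the complete graph in which
$e=\{\sigma,\tau\}$ has weight
\begin{equation}\label{eq:g}
g_e:=\SB(\bm\mu_\sigma,\bm\mu_\tau)+H(\bm\mu_\sigma)+H(\bm\mu_\tau).
\end{equation}

\smallskip
\noindent\textbf{Motivation.}
The proof in \cite{bondar} excludes cycles, splits the optimization at
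an internal vertex, recurses down to single edges, and then absorbs
degree-dependent entropy terms into the weights. The splitting is the
long and delicate step.\footnote{The proof of \cite[Prop.~2]{bondar}
factorizes every $\bm M\in\Pi$ across the cut vertex, which requires
conditional independence. On the path $1$--$2$--$3$, let $x_1=x_3$ be
a fair bit and $x_2$ an independent fair bit. Then $\bm M$ takes the
values $0$ and $1/4$, while the factorized expression is $1/8$. The
proposition itself is true: the omitted term is a conditional mutual
information, which vanishes at the optimum.}
Its difficulty is that the entropy of a general coupling is not a sum
over edges. We therefore avoid decomposing that entropy at all.

\smallskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We derive \cite[Thm.~1]{bondar} from a single identity,
\eqref{eq:identity} below. The tools are a derivative in one real
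variable, summation over a leaf, and nonnegativity of relative entropy.
No cited result is used in the proof.
\item The same identity describes every minimizer of
\eqref{eq:problem}, including when weights tie or costs vanish.
\end{itemize}
The theorem is due to Bondar and Halder, and the two ingredients are
classical. Proposition~\ref{prop:edge} is a form of Csisz\'ar's
Pythagorean identity \cite{csiszar}. The product in
Proposition~\ref{prop:tree} is the tree distribution of Chow and Liu
\cite{chowliu}, in the symmetric form used in \cite{wainwright}. What
we contribute is the direct route from these to the theorem.

\smallskip
\noindent\textbf{Organization.}
Sec.~\ref{sec:edge} treats a single edge, Sec.~\ref{sec:solution}
proves the theorem, and Sec.~\ref{sec:conclusion} concludes.

\section{Edge Weights as Expectations}\label{sec:edge}

For $e=\{\sigma,\tau\}$, let
\[
R_e:=\frac{P_e}{\bm\mu_\sigma\bm\mu_\tau}
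\]
be the density of the SB relative to the independent coupling.

\begin{proposition}\label{prop:edge}
We have $R_e>0$, and
\begin{equation}\label{eq:edge}
\EM\log(R_e/K_e)=g_e\qquad\text{for every }\bm M\in\Pi .
\end{equation}
\end{proposition}

\begin{proof}
Let $N$ couple $\bm\mu_\sigma$ and $\bm\mu_\tau$, and put
$N_t:=P_e+t(N-P_e)$. The entries of $N-P_e$ sum to zero, so whenever
$N_t>0$,
\[
\frac{d}{dt}\,\KL{N_t}{K_e}=\langle N-P_e,\log(N_t/K_e)\rangle .
\]
If $P_e$ had a zero entry, then for $N=\bm\mu_\sigma\bm\mu_\tau$ this
would tend to $-\infty$ as $t\downarrow0$, contradicting minimality.
Hence $P_e>0$. For any $N$, the matrix $N_t$ is then feasible for
small $t$ of either sign, so the derivative vanishes at $t=0$:
\[
\langle N,\log(P_e/K_e)\rangle=\SB(\bm\mu_\sigma,\bm\mu_\tau).
\]
Take $N$ to be the $(\sigma,\tau)$ marginal of $\bm M$, and add
$-\EM\log(\bm\mu_\sigma\bm\mu_\tau)=H(\bm\mu_\sigma)+H(\bm\mu_\tau)$.
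\end{proof}

\section{Solution of the Optimal MSB Problem}\label{sec:solution}

\subsection{Tree Coupling}

For a spanning tree $\cT$, define the positive tensor
\begin{equation}\label{eq:Q}
\bm Q_{\cT}:=\prod_{\sigma=1}^{s}\bm\mu_\sigma\prod_{e\in\cT}R_e .
\end{equation}

\begin{proposition}\label{prop:tree}
$\bm Q_{\cT}\in\Pi$.
\end{proposition}

\begin{proof}
Fix $\sigma$, and choose a leaf $\ell\ne\sigma$ with edge
$e=\{\ell,p\}$. The variable $x_\ell$ enters \eqref{eq:Q} only through
$\bm\mu_\ell R_e=P_e/\bm\mu_p$, whose sum over $x_\ell$ is $1$.
Summing out $x_\ell$ thus leaves the product \eqref{eq:Q} for the tree
with $\ell$ deleted. Repeating this until only $\sigma$ remains gives
$\bm\mu_\sigma$.
\end{proof}

\subsection{Optimality of MST}

Write $g(\cT):=\sum_{e\in\cT}g_e$ and
$h:=\sum_{\sigma=1}^sH(\bm\mu_\sigma)$. Algorithm~\ref{alg:mst} is the
procedure of \cite{bondar}. As in the theorem there, the SB values are
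taken to be exact.

\begin{algorithm}
\caption{Optimal MSB graph (Bondar and Halder)}\label{alg:mst}
\begin{algorithmic}[1]
\State For each pair $e$, solve \eqref{eq:SB} and form $g_e$ by
\eqref{eq:g}.
\State Return a spanning tree $\Topt$ that minimizes $g(\cT)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every output $\Topt$ of Algorithm~\ref{alg:mst} solves
\eqref{eq:problem}. Its unique optimal coupling is $\bm Q_{\Topt}$,
and the optimal value is $\eta\,(g(\Topt)-h)$.

A connected graph is optimal if and only if it consists of an MST and,
possibly, further edges with $C_e\equiv0$. In particular, if no cost
vanishes identically, the optimal graphs are exactly the MSTs.
\end{theorem}

\begin{proof}
Take any connected $\cG$, any spanning tree $\cT\subseteq\cG$, and any
$\bm M\in\Pi$. By \eqref{eq:Q},
\[
\log\frac{\bm Q_{\cT}}{\bm K_{\cG}}
=\sum_{e\in\cT}\log\frac{R_e}{K_e}
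+\sum_{\sigma}\log\bm\mu_\sigma
+\sum_{e\in\cG\setminus\cT}\frac{C_e}{\eta}.
\]
Apply $\EM$, use \eqref{eq:edge}, and add $\KL{\bm M}{\bm Q_{\cT}}$ to
both sides:
\begin{equation}\label{eq:identity}
\boxed{\begin{aligned}
&\KL{\bm M}{\bm K_{\cG}}=g(\cT)-h\\
&\qquad+\KL{\bm M}{\bm Q_{\cT}}
+\frac1\eta\sum_{e\in\cG\setminus\cT}\EM C_e .
\end{aligned}}
\end{equation}
By Proposition~\ref{prop:tree}, $\bm Q_{\cT}$ is a probability
distribution, so $\KL{\bm M}{\bm Q_{\cT}}\ge0$, with equality only for
$\bm M=\bm Q_{\cT}$.\footnote{This is Gibbs' inequality. For
probability distributions $\bm M$ and $\bm Q>0$, we have
$\KL{\bm M}{\bm Q}=\langle\bm Q,\phi(\bm M/\bm Q)\rangle$, where
$\phi(t)=t\log t-t+1$ is nonnegative and vanishes only at $t=1$.}
Also $C_e\ge0$ and $g(\cT)\ge g(\Topt)$. Therefore
\[
\KL{\bm M}{\bm K_{\cG}}\ge g(\Topt)-h .
\]
Since $\bm Q_{\cT}>0$, equality holds exactly when $\cT$ is an MST,
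$\bm M=\bm Q_{\cT}$, and $C_e\equiv0$ for all $e\in\cG\setminus\cT$.
The choice $\bm M=\bm Q_{\cT}$ is feasible by
Proposition~\ref{prop:tree}, so the bound is attained, in particular
at $\cG=\cT=\Topt$. All the assertions follow.
\end{proof}

\begin{remark}[Fixed trees]
Taking $\cG=\cT$ in \eqref{eq:identity} shows that the MSB on
\emph{any} spanning tree is $\bm Q_{\cT}$, with value
$\eta\,(g(\cT)-h)$. The edgewise decomposition formulas in
\cite[Sec.~III]{bondar} thus follow as a by-product.
\end{remark}

\begin{remark}[Uniqueness]
If the weights $g_e$ are distinct and no cost vanishes identically,
the MST is unique and is the only optimal graph. The condition on the
costs is implicit in the strict inequality in the proof of
\cite[Prop.~1]{bondar}. Without it an optimal graph can have a cycle:
for three equal Dirac masses and Euclidean cost, the triangle and all
three spanning trees have value zero.
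\end{remark}

\begin{remark}[Comparison with other routes]
The entropy argument of \cite{benamou} can be adapted to trees, and
this also repairs the splitting step of \cite{bondar}. One roots the
tree, expands $H(\bm M)$ by the chain rule, drops all conditioning
except on the parent, and bounds each edge term by its SB value. One
then builds a Markov coupling, identifies its pair marginals, checks
that both inequalities are tight for it, and regroups the vertex
entropies. Here the equality \eqref{eq:edge} replaces both
inequalities, their tightness checks and the regrouping, and only the
single-vertex marginals of $\bm Q_{\cT}$ need checking.

An argument modelled on \cite{nenna} would construct dual potentials on
each edge, add them at each vertex, invoke the multimarginal optimality
conditions, and then evaluate the optimum. Here the only optimality
condition is the vanishing of one derivative on one edge, and the
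optimal value already appears in \eqref{eq:identity}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Up to the factor $\eta$ and the constant $h$, the MSB objective is the
weight of a spanning tree plus two nonnegative terms. One penalizes
departure from the tree coupling, and the other charges for edges
outside the tree. Both can be made zero, and what remains of
\eqref{eq:problem} is the MST problem of Bondar and Halder.

\end{document}
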